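\documentclass[aps,onecolumn,amsmath,letterpaper]{revtex4}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Infinite Reentrance and Chaotic Flows in the Phase Diagram\\
of High-Rate $(3,K)$ Gallager Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite temperature belief propagation for regular Gallager codes with
three checks per bit and a large, fixed number $K$ of bits per check. The channel
is binary symmetric with flip rate $p$, and the decoder is described by the
replica symmetric recursion (density evolution). We prove that at low enough
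temperatures the decodable and undecodable regions are not separated by a single
transition line. For $K^{-2+\varepsilon}\le p\le K^{-3/2-\varepsilon}$, decoding
is lost and recovered infinitely many times while the temperature drops by a
factor of four. At uncountably many of these temperatures the field distribution
approaches neither a fixed point nor a cycle. There are also fixed sum-product
decoders whose decodable flip rates form a set with infinitely many components,
so that they have no threshold. Finally, the phase diagram is discontinuous at
zero temperature. There decoding fails beyond a flip rate of order $K^{-2}$,
whereas at every sufficiently small positive temperature some flip rate above
$K^{-1.85}$ is decodable.
\end{abstract}

\maketitle

\section{Introduction}

Decoding a Low Density Parity Check (LDPC) code~\cite{Gallager} amounts to
finding the ferromagnetic state of a diluted spin system in a random field. The
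temperature of this system measures how far the noise level assumed by the
decoder is from the true one, and the two agree on the Nishimori
line~\cite{Nishimori}. On that line Belief Propagation (BP) has a threshold: it
succeeds below a certain noise level and fails above it. The reason is that BP is
then optimal on a tree, so that a better channel cannot harm
it~\cite{RU01,RU08}. This argument is not available at other temperatures.

Migliorini and Saad~\cite{MS} computed numerically the dynamical transition of
the regular $(3,4)$ code on the Binary Symmetric Channel (BSC) at all
temperatures. They found a reentrant line, running from $p\simeq0.1665$ at the
Nishimori temperature back to $p\simeq0.1315$ at zero temperature. They also
observed that restricting the zero temperature fields to integers gives a
different value, $p\simeq0.121$, and that the outcome depends on the initial
field distribution. Their method comes from the renormalization of hierarchical
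lattices, whose recursion has the same algebraic form.

Frustrated hierarchical models can have chaotic renormalization
flows~\cite{MKB}. This suggests a question about the decoding recursion. Below
the Nishimori line, must the field distribution settle down, and is the
dynamical transition a line at all? We show that for $(3,K)$ codes with large $K$
the answer to both parts is no. Success and failure alternate infinitely often in
a bounded range of parameters. Moreover, the flow can follow any prescribed
sequence of short and long oscillations, and in this sense it is chaotic. For the
same codes we prove that integer and non-integer fields give different zero
temperature transitions, with different powers of $K$.

Decoding with a wrong noise estimate has been studied mainly
numerically~\cite{MH,SB,HFI}. Limit cycles, bifurcations and chaos are known for
iterative decoders acting on one finite graph with one noise
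realization~\cite{MRC,ZLTW}. Neri, Skantzos and Boll\'e~\cite{NSB} located a low
temperature region in which the individual BP messages fail to converge. These
last phenomena are compatible with a stationary field distribution and a single
threshold, while our results concern the distribution itself. The closest
observations are those of Kameni Ngassa {\em et al.}~\cite{KSDD}. By numerical
density evolution of finite precision min-sum decoders they found several
unconventional behaviors, and showed that hardware noise can free the decoder
from a fixed point. In two-dimensional spin glasses, the instability of a
discrete zero temperature fixed point to entropic corrections is discussed
in~\cite{JK}. We know of no earlier proof of aperiodic density evolution, or of
infinitely many decoding transitions, for an LDPC ensemble.

Section~\ref{sec:model} defines the recursion, and section~\ref{sec:phase} states
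the results on the phase diagram. In section~\ref{sec:flow} we reduce the flow to
an expanding map of an interval, with errors that do not accumulate, and prove
the theorems. Section~\ref{sec:concl} lists what remains open. Two computations
are placed in the appendices.

\section{The Model}
\label{sec:model}

\subsection{Finite temperature decoding}

We consider the regular Gallager ensemble in which each bit enters $C=3$ checks
and each check contains $K$ bits. The design rate is $1-3/K$. The channel flips
each bit with probability $p<1/2$. The parity checks are enforced exactly and the
prior is taken at inverse temperature $\beta$, so that the Nishimori line is
$\beta=1$. Put
\begin{equation}
k=K-1,\qquad \ell=\ln k,\qquad L=\beta\ln\frac{1-p}{p}.
\end{equation}
BP at inverse temperature $\beta$ is the ordinary sum-product algorithm with
channel log-likelihood ratios $\pm L$. After gauging away the codeword, the
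channel field $y$ equals $L$ with probability $1-p$ and $-L$ with probability
$p$. Our fields are those of~\cite{MS} multiplied by $2\beta$.

\subsection{The replica symmetric recursion}

Let $u$ be a check-to-bit field. One iteration replaces its law by that of $u'$,
where
\begin{equation}
x=y+u^{(1)}+u^{(2)},\qquad
\tanh\frac{u'}2=\prod_{i=1}^{k}\tanh\frac{x_i}2 .
\label{rec}
\end{equation}
Here $u^{(1)},u^{(2)}$ are independent copies of $u$, independent of $y$, and the
$x_i$ are independent copies of $x$. The {\em flow} $u_0,u_1,\dots$ starts from
$u_0=0$, as the decoder does. At zero temperature the check rule is replaced by
the min-sum rule $u'=\min_i|x_i|\prod_i\sgn x_i$, and the value of $L$ is
immaterial.

Let $P_t$ be the probability that $y+u_t^{(1)}+u_t^{(2)}+u_t^{(3)}$ is negative,
with ties counted as one half. This is the bit error rate after $t$ iterations in
the limit of infinite block length~\cite{RU01}. We call $(p,\beta)$
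{\em decodable} if $P_t\to0$, and {\em undecodable} if $\inf_tP_t>0$. The flow is
{\em asymptotically periodic} if, for some $r\ge1$, each subsequence
$(u_{rt+i})_{t\ge0}$ converges in distribution on $[-\infty,\infty]$. This
includes convergence to a fixed distribution.

\section{The Phase Diagram}
\label{sec:phase}

\subsection{The Nishimori line and zero temperature}

We first locate the range of flip rates in which reentrance can occur. The proof
is in Appendix B.

\begin{proposition}
\label{prop:ends}
For all large $k$ the following hold.

(a) If $p<1/(4k^2)$, decoding succeeds for every $\beta\ge1$ and at zero
temperature. If $p\ge4/k^2$, it fails at zero temperature.

(b) If $p<k^{-3/2}/4$, decoding succeeds at $\beta=1$. If $p\ge60k^{-3/2}$, it
fails at every temperature.

(c) If the messages of the first iteration are divided by $3$, zero temperature
decoding succeeds for all $p\le k^{-3/2}/8$.
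\end{proposition}

The zero temperature fields in (a) are integer multiples of $L$, and those in (c)
are not. The exponent $3/2$ is familiar from verification decoding of high-rate
codes~\cite{ZP}, and rescaling min-sum messages is a well known
improvement~\cite{CF}.

\subsection{The low temperature region}

The range of interest is thus $p=k^{-a}$ with $3/2<a<2$. In this range the
diagram is organized by the numbers
\begin{equation}
\theta_n=\frac{2^n(3-a)}{a\beta},\qquad n=1,2,\dots
\end{equation}
Call a one-parameter family of flows {\em infinitely reentrant} if there is an
uncountable set of parameter values such that:
\begin{itemize}
\item at each of them the flow is undecodable and is not asymptotically periodic;
\item between any two of them lies an open interval of decodable values.
\end{itemize}
The decodable values then form a set with infinitely many connected components.

\begin{theorem}
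\label{thm:main}
For every $\varepsilon\in(0,1/10)$ there are $k_0$ and $\beta_0$ such that the
following hold for each $k\ge k_0$ in the region
\[
{\cal R}=\{(p,\beta):\ p=k^{-a},\ \ \tfrac32+\varepsilon\le a\le2-\varepsilon,
\ \ \beta_0\le\beta<\infty\}.
\]

(a) A point is decodable if $1/a+\varepsilon\le\theta_n\le2-2/a-\varepsilon$ for
some $n$.

(b) A continuous path in ${\cal R}$ is infinitely reentrant if, for some $n$, the
function $\theta_n$ takes both values $1-\varepsilon$ and $1$ on it.

(c) Fix any point of ${\cal R}$, and use $x=h\sgn y$ instead of $x=y$ in the
first iteration only. The family of flows with $L/10\le h\le L$ is infinitely
reentrant.
\end{theorem}

Note that $k_0$ does not depend on $\beta$, so the theorem describes one fixed
ensemble down to arbitrarily low temperature. The initial condition in (c) has
the two-peak form used in~\cite{MS}, with a variable amplitude.

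Failure is not confined to exceptional parameter values. Next to the curves
$\theta_n=1$ there are whole undecodable bands.

\begin{theorem}
\label{thm:bands}
For every $\varepsilon\in(0,1/10)$ there is $n_0$ with the following property. If
$n\ge n_0$ and $k\ge k_0(n,\varepsilon)$, every point with
\begin{equation}
\tfrac32+\varepsilon\le a\le2-\varepsilon,\qquad
|a\beta+2-2^n(3-a)|\le\tfrac12
\label{band}
\end{equation}
is undecodable.
\end{theorem}

For example, at $p=k^{-7/4}$ the decodable bands cover approximately
$\frac56\,2^n<\beta<\frac54\,2^n$. They alternate with undecodable bands near
$\beta=\frac57\,2^n$.

\begin{corollary}
\label{cor}
Let $\varepsilon\in(0,1/10)$. There are $k_0$, $\beta_0$ and $n_0$ such that the
following hold for $k\ge k_0$.

(a) At fixed $p\in[k^{-2+\varepsilon},k^{-3/2-\varepsilon}]$, every range
$B\le\beta\le4B$ with $B\ge\beta_0$ is infinitely reentrant.

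(b) At fixed $\beta\ge\beta_0$ with $\log_2\beta$ at distance at least
$\varepsilon$ from the integers, the family indexed by $p$ is infinitely
reentrant.

(c) For the fixed decoder $L=\frac54\,2^n\ln k$ with $n\ge n_0$, the family
indexed by $p$ is infinitely reentrant.

(d) Let $p^+(\beta)$ be the supremum of the decodable flip rates. Then
\[
p^+(\infty)\le4k^{-2},\qquad
\inf_{\beta_0\le\beta<\infty}p^+(\beta)\ge k^{-1.85},\qquad
\limsup_{\beta\to\infty}p^+(\beta)\ge k^{-3/2-\varepsilon}.
\]
\end{corollary}

\begin{pf}
We apply Theorem~\ref{thm:main}, with a smaller $\varepsilon$ where necessary.

In (a), some $\theta_n$ runs through all of $[1/2,1]$.

In (b), write $\beta=2^n\rho$ with
$2^{-1+\varepsilon}\le\rho\le2^{-\varepsilon}$. Then $\theta_n=(3-a)/(a\rho)$ has
slope at most $-3/4$ in $a$. It equals $1$ at $a=3/(1+\rho)$, which stays in a
compact subset of $(3/2,2)$.

In (c), $\theta_n=\frac45(3-a)(1+O(p))$, which runs from about $1.04$ to about
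$0.88$ on $1.7\le a\le1.9$.

In (d), the first bound is Proposition~\ref{prop:ends}(a). For the second, write
$\beta=2^n\rho$ with $0.7\le\rho\le1.4$. The inequalities $1/a<\theta_n<2-2/a$
are equivalent to
\[
\frac{3+2\rho}{1+2\rho}<a<3-\rho .
\]
This interval has length at least $0.07$. Its left end plus $0.01$ lies in
$[1.53,1.85]$, and this choice of $a$ satisfies Theorem~\ref{thm:main}(a) with a
uniform margin. For the third bound take $a=3/2+\varepsilon$ and the sequence of
temperatures at which $\theta_n=2/3$.
\end{pf}

\section{The Flows of the Recursion}
\label{sec:flow}

We first describe the mechanism informally. At low temperature the first fields
have magnitude close to $L$, so two wrong checks overrule a correct bit. Errors
multiply until the signs are nearly random. The zero temperature flow remains
stuck. At positive temperature, however, the magnitudes fall short of $L$ by an
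entropic amount, and this deficit doubles at each step. When the magnitudes drop
below $L/2$, no bit can be overruled and the signs return to those of the
channel. The flow then begins again with a new deficit. Depending on that
deficit, it either decodes or goes through another such cycle.

Throughout, $\frac32+\varepsilon\le a\le2-\varepsilon$, and we fix
\begin{equation}
J=\lceil\log_2(1/\varepsilon)\rceil,\qquad N=J+2,\qquad\kappa=2^{-N-6}.
\end{equation}
Implied constants depend only on $\varepsilon$ unless stated otherwise, and $c$
denotes positive absolute constants. In this section $o(1)$ is a quantity that is
uniformly small once both $k$ and $\beta$ are large. In particular
$\ell/L=o(1)$.

\subsection{Deficits}

Define the deficit of a field, and its distance from the zero temperature values,
by
\[
\Delta(u)=L-|u|,\qquad d(u)={\rm dist}\big(u,(2\mathbb Z+1)L\big).
\]
Then $\Delta\le d\le|\Delta|$. For the inputs of a check put
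$S=\sum_ie^{\Delta(x_i)}$. The check rule says that $\sgn u'=\prod_i\sgn x_i$ and
$\tanh^{-1}e^{-|u'|}=\sum_i\tanh^{-1}e^{-|x_i|}$. Since $\tanh$ is subadditive on
$[0,\infty]$ and $\tanh^{-1}z\ge z$ for $z\ge0$, we get
\begin{equation}
\max_i\Delta(x_i)\le\Delta(u')\le\ln S,\qquad
e^{\Delta(u')}\ge e^L\tanh(e^{-L}S)\ge\tfrac34\min(S,e^L).
\label{check}
\end{equation}
In particular,
\begin{equation}
\delta\le L-1\ \text{ and }\ \tfrac12\le Se^{-\delta}\le\tfrac32
\quad\Longrightarrow\quad |\Delta(u')-\delta|\le1\ \text{ and }\ u'\ne0 .
\label{conc}
\end{equation}
A sum of three odd numbers is odd, and $d$ is even and 1-Lipschitz. Hence
\begin{equation}
\Delta(x)\le d(x)\le d(u^{(1)})+d(u^{(2)}),\qquad
d(u')\le\max_id(x_i)+\ell .
\label{dist}
\end{equation}
The doubling comes from the case $y=L$ and $u^{(1)},u^{(2)}<0$, in which
$x=-L+\Delta(u^{(1)})+\Delta(u^{(2)})$. If the two deficits sum to less than $L$,
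this gives
\begin{equation}
x<0,\qquad\Delta(x)=\Delta(u^{(1)})+\Delta(u^{(2)}).
\label{double}
\end{equation}

For $\delta\ge\ell$, call a field $u$ {\em sharp at $\delta$} if
\[
|\Delta(u)-\delta|\le1\ \text{ surely},\qquad kp/4\le\Prob(u<0)\le4kp .
\]
Call it {\em fresh at $\delta$} if its law is within total variation distance
$e^{-\sqrt k}$ of such a law. One iteration multiplies total variation distances
by at most $2k$. Whenever $\sgn x=\sgn y$ surely, we have
\begin{equation}
\Prob(u'<0)=\tfrac12\big(1-(1-2p)^k\big)\in[kp/2,kp].
\label{sign}
\end{equation}
In the first iteration $S=k$, so $u_1$ is sharp at $\ell$.

Finally, call $u$ {\em stalled} if $\Prob(|u|\le2L)\ge1/4$ and
$\Prob(u\le1)\ge1/k$. If $u_t$ is stalled, then $P_t\ge pk^{-3}$.

\subsection{One cycle}

The next lemma, proved in Appendix A, describes the growth of the deficit. It
holds for any number of steps.

\begin{lemma}
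\label{lem:growth}
Let $k$ be large in terms of $\varepsilon$. Let $v_0$ be sharp at $\delta$, let
$v_1,v_2,\dots$ be its iterates, and put $D=\delta+(2-a)\ell$. Suppose that $n>J$
and $2^nD\le(1-\kappa)L$. Then for $0\le j\le n$,
\begin{equation}
d(v_j)\le2^j(\delta+1+\ell),\qquad
\Prob(|v_j|\le2L)\ge\tfrac12,\qquad\Prob(v_j<0)\ge2/k .
\label{rough}
\end{equation}
For $J<j\le n$ there are numbers $\delta_j=2^j(D+O(\ln\ell))-\ell$ such that, for
each of the two signs,
\begin{equation}
\Prob\big(\pm v_j>0,\ |\Delta(v_j)-\delta_j|\le1\big)\ge\tfrac13 .
\label{bulk}
\end{equation}
For $J<j<n$ they satisfy $2\delta_j+2\ell\le L$ and
$\delta_{j+1}\le2\delta_j+\ell+2$.
\end{lemma}

We follow the flow through the coordinate
\[
\xi_t=\frac1L\,\E\max(\Delta(u_t),0)\in[0,1].
\]
For fixed $t$ it is continuous in the parameters, because $u_t$ depends on
finitely many channel outputs. If $u_t$ is fresh at $\delta$, then
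$\xi_t=\delta/L+o(1)$.

\begin{lemma}
\label{lem:cycle}
Let $k$ and $\beta$ be large, and let $u_t$ be fresh at $\delta$. Suppose that
$n\ge N$ and
\[
\theta:=2^n\,\frac{\delta+(2-a)\ell}{L}\in[\tfrac12+\kappa,\,1-\kappa].
\]
Suppose also that $u_t$ is sharp at $\delta$ or that $n\le N+2$. Then
$u_t,\dots,u_{t+n}$ are stalled, $u_{t+n+1}$ is fresh, and
\begin{equation}
\xi_{t+n+1}=2(1-\theta)+o(1).
\label{return}
\end{equation}
If $n\le N+2$, then also $\xi_{t+j}\le\frac12+o(1)$ for $0\le j<n$, and
$\xi_{t+n}\ge\theta-o(1)$.
\end{lemma}

\begin{pf}
Apply Lemma~\ref{lem:growth} to a sharp field $v_0$ that approximates $u_t$,
taking $v_0=u_t$ in the sharp case. For $j\le n$ the distance between $u_{t+j}$
and $v_j$ is either zero or at most $(2k)^{N+2}e^{-\sqrt k}\le k^{-2}$. By
(\ref{rough}), the fields $u_{t+j}$ are stalled and the claimed upper bound on
$\xi_{t+j}$ holds. Also (\ref{bulk}) holds for $u_{t+n-1}$ and $u_{t+n}$, with
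$1/4$ in place of $1/3$.

Consider the iteration that produces $u_{t+n}$. By (\ref{double}), each input has
$\Delta(x)\ge2\delta_{n-1}-2$ with probability at least $1/20$. Except with
probability $e^{-ck}$, at least $k/40$ inputs do so. In that case (\ref{check})
gives $\Delta(u_{t+n})\ge\delta_n-8$. Thus
\begin{equation}
\Prob(|u_{t+n}|>m+8)\le e^{-ck},\qquad
m:=L-\delta_n=(1-\theta+o(1))L .
\label{edge}
\end{equation}
This proves the lower bound on $\xi_{t+n}$.

Now condition $u_{t+n}$ on $|u_{t+n}|\le m+8$. This changes the next law by at
most $2ke^{-ck}$. Since $2m+16<L$, we then have $\sgn x=\sgn y$ surely, so
(\ref{sign}) applies. The variable $W=e^{\Delta(x)}$ is at most $e^{2m+16}$. It
is at least $e^{2m-2}$ when $y=L$ and both summands lie in $[-m-1,-m+1]$, an
event of probability at least $1/20$. Hence $W/\E W$ is bounded by an absolute
constant, and
\[
\delta^*:=\ln(k\,\E W)=2m+\ell+O(1)\in[\ell,L-1].
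\]
By Hoeffding's inequality, $\frac12\le Se^{-\delta^*}\le\frac32$ except with
probability $2e^{-ck}$. By (\ref{conc}) and (\ref{sign}), conditioning on this
event gives a field that is sharp at $\delta^*$. The two conditionings together
cost less than $e^{-\sqrt k}$. So $u_{t+n+1}$ is fresh at $\delta^*$, and
(\ref{return}) follows.
\end{pf}

The bound (\ref{edge}) uses only events of constant probability at the previous
step. Rare anomalous fields inherited from earlier cycles are therefore erased,
and the lemma can be applied indefinitely at fixed $k$.

\subsection{The ferromagnetic sink}

We use the standard exponential moment bound~\cite{RU08}. For $0<s\le1$ put
$Z_t=\E e^{-su_t}$ and $Y=\E e^{-sy}$. A check with two inputs has
$e^{-u'}=(e^{-x_1}+e^{-x_2})/(1+e^{-x_1-x_2})$. By induction on the number of
inputs, $e^{-u'}\le\sum_ie^{-x_i}$, and so $e^{-su'}\le\sum_ie^{-sx_i}$. For the
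min-sum rule this holds for all $s>0$, because $u'\ge\min_ix_i$. Thus
\begin{equation}
kYZ_{t+1}\le(kYZ_t)^2,\qquad P_t\le YZ_t^3 .
\label{sink}
\end{equation}
Decoding therefore succeeds if $kYZ_t<1$ for some $t$ and $s$. This condition is
open in the parameters.

\begin{lemma}
\label{lem:hole}
Let $k$ and $\beta$ be large. Suppose that $u_1,\dots,u_{t-1}$ are stalled and
that $u_t$ is fresh at $\delta=\xi L$, where
\begin{equation}
\frac{2(2-a)}a+\kappa\le\xi\le\frac{2(a-1)}a-\kappa .
\label{hole}
\end{equation}
Then $kYZ_t<1$ for some $s\in(0,1]$.
\end{lemma}

\begin{pf}
We first control the tails. Let $H_j=\E k^{2|u_j|/L}$, so that $H_1\le k^2$. If
$u_j$ is stalled, then $\Prob(|x|\le5L)\ge1/16$. Since $|u'|\le\min_i|x_i|$,
\[
H_{j+1}\le k^{10}+k^2H_j^2\,(15/16)^{k-1}.
\]
By induction $H_t\le2k^{10}$.

Take $s=\sigma\ell/L$ with $0<\sigma\le1$. By the Cauchy--Schwarz inequality, the
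event $|\Delta(u_t)-\delta|>1$ contributes at most $(H_te^{-\sqrt k})^{1/2}$ to
$Z_t$. Hence
\[
Z_t=O\big(k^{-\sigma(1-\xi)}+k^{1-a+\sigma(1-\xi)}\big),\qquad
Y\le k^{-\sigma}+k^{\sigma-a}.
\]
The four resulting exponents of $k$ in $kYZ_t$ are
\[
1-\sigma(2-\xi),\qquad2-a-\sigma\xi,\qquad
\sigma\xi-(a-1),\qquad\sigma(2-\xi)-2(a-1).
\]
They are all negative if
\[
\max\Big(\frac1{2-\xi},\frac{2-a}\xi\Big)<\sigma<
\min\Big(1,\frac{a-1}\xi,\frac{2(a-1)}{2-\xi}\Big).
\]
This interval is nonempty because $3/2<a<2$ and $2(2-a)<a\xi<2(a-1)$. Take its
midpoint. By compactness the four exponents are bounded away from zero,
uniformly in $a$ and $\xi$.
\end{pf}

The interval (\ref{hole}) contains all $\xi$ with $|\xi-2/3|\le\varepsilon/2$.

\subsection{Decodable bands and chaotic flows}

We now prove Theorem~\ref{thm:main}. The field $u_1$ is sharp at $\ell$, and for
it the number $\theta$ of Lemma~\ref{lem:cycle} is $\theta_n(1+o(1))$. If
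$\theta_n\ge1/2$ and $\beta$ is large, then $n\ge N$. So whenever
$\frac12+2\kappa\le\theta_n\le1-2\kappa$, the flow is stalled up to time $n+1$,
the field $u_{n+2}$ is fresh, and
\begin{equation}
\xi_{n+2}=2(1-\theta_n)+o(1).
\label{first}
\end{equation}
Under the hypothesis of part (a) this value satisfies (\ref{hole}) with room to
spare. This proves (a).

For (b) we use the interval covering argument of one-dimensional
dynamics~\cite{LY}. Put
\[
\Omega=[2^{-N-3},\tfrac34],\qquad
I_n=[\,0.6\cdot2^{-n},\,(1-2\kappa)2^{-n}\,],\qquad n=N,\,N+1,\,N+2 .
\]
The three intervals $I_n$ are disjoint subsets of $\Omega$, and $I_{N+1}$ lies
between the other two. An {\em arc at time $t$} is a compact interval $A$ of path
parameters, throughout which $u_1,\dots,u_{t-1}$ are stalled and $u_t$ is fresh.
It is {\em full} if $\xi_t(A)\supseteq\Omega$.

\medskip
{\em Covering step. If $A$ is an arc at time $t$ and $\xi_t(A)\supseteq I_n$,
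then $A$ contains an interval $A'$ with $\xi_t(A')=I_n$ that is a full arc at
time $t+n+1$.}

By continuity there is a compact subinterval $A'$ with image exactly $I_n$.
Lemma~\ref{lem:cycle} applies on it and gives
\[
\xi_{t+n+1}=2(1-2^n\xi_t)+o(1).
\]
At the two ends of $I_n$ this equals $0.8+o(1)$ and $2^{-N-4}+o(1)$. The
intermediate value theorem shows that $A'$ is full.

\medskip
{\em A first full arc.} Let $n_*$ be the index in the hypothesis of (b). Choose a
parameter interval on which $\theta_{n_*}$ has image
$[1-\varepsilon,1-2\kappa]$. By (\ref{first}) it is an arc at time $n_*+2$, and
its image contains $[2^{-N-3},\varepsilon]\supset I_N$. The covering step gives a
full arc.

\medskip
{\em Undecodable points.} Inside each full arc choose two full arcs by the
covering step, one for $n=N$ and one for $n=N+2$, and repeat. Every sequence
$(n_1,n_2,\dots)\in\{N,N+2\}^{\mathbb N}$ then determines nested compact
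intervals. Choose a point in their intersection. At this point $u_t$ is stalled
for all $t\ge1$, so the point is undecodable.

\medskip
{\em Decodable intervals.} Take two different sequences, and consider the last
full arc that they share, at time $t$ say. At one of the two chosen points
$\xi_t\in I_N$, and at the other $\xi_t\in I_{N+2}$. The points are therefore
distinct, and the interval between them is an arc whose image contains
$I_{N+1}$. By the covering step there is a full arc strictly between them. This
arc contains a point whose fresh field has coordinate $2/3$. By
Lemma~\ref{lem:hole}, a neighborhood of that point is decodable.

\medskip
{\em Aperiodicity.} At the point chosen for $(n_i)$, the flow after an initial
segment consists of cycles of lengths $n_i+1$. Each cycle is followed by a fresh
field with coordinate at most $2^{-N}$, so $\theta\ge1-2^{-N-1}-o(1)$ by
(\ref{return}). By the last assertion of Lemma~\ref{lem:cycle}, $\xi_t>0.9$ at
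the last step of every cycle and $\xi_t<0.6$ at all its other steps. Now $\xi_t$
is the expectation of a continuous function on $[-\infty,\infty]$. If the flow is
asymptotically periodic, the set $\{t:\xi_t>0.9\}$ is thus eventually periodic,
and so is $(n_i)$. Discarding these countably many sequences proves (b).

\medskip
For (c), the first iteration has $S=ke^{L-h}$. By (\ref{conc}) and (\ref{sign}),
$u_1$ is sharp at $L-h+\ell$. So $\xi_1=1-h/L+o(1)$, and the interval
$L/10\le h\le L$ is a full arc at time $1$. The rest of the argument is
unchanged. \hfill$\square$

\subsection{Undecodable bands}

We prove Theorem~\ref{thm:bands}. Here $n$ is fixed and implied constants may
depend on it. In particular $L=a\beta\ell+O(1)$. We show that if $u_t$ is fresh
at $\ell$, then $u_t,\dots,u_{t+n}$ are stalled and $u_{t+n+1}$ is again fresh at
$\ell$. Starting from $t=1$, this proves the theorem.

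We have $D=(3-a)\ell$. For $n\ge n_0$, condition (\ref{band}) gives
$2^{n-1}D\le\frac34L$, so Lemma~\ref{lem:growth} applies for $n-1$ steps. As
before, its probability bounds transfer to $u_{t+j}$ with error at most $k^{-2}$.
Hence $u_t,\dots,u_{t+n-1}$ are stalled. Moreover,
\[
|2\delta_{n-1}-L|\le|2^n(3-a)-2-a\beta|\,\ell+O(\ln\ell)
\le\tfrac12\ell+O(\ln\ell).
\]
In the next iteration, take $y=L$ and two negative summands as in (\ref{bulk}).
This shows that $|x|\le2\ell/3$ with probability at least $1/20$. Except with
probability $e^{-ck}$ we then have $e^{-L}S\ge k^{1/3}/40$, and (\ref{check})
gives $|u_{t+n}|\le1/10$. In particular $u_{t+n}$ is stalled.

Condition on $|u_{t+n}|\le1/10$, which changes the next law by at most
$2ke^{-ck}$. Then $\sgn x=\sgn y$ and $e^{-1/5}\le S/k\le e^{1/5}$. By
(\ref{conc}) and (\ref{sign}), the resulting field is sharp at $\ell$.
\hfill$\square$

\section{Conclusions and Future Perspectives}
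\label{sec:concl}

For $(3,K)$ Gallager codes with large $K$, the low temperature flow returns
repeatedly to a nearly two-peaked distribution. The relative deficit of these
peaks evolves approximately by branches of the expanding map
$\xi\mapsto2(1-2^n\xi)$, and a window of its values leads to the ferromagnetic
sink. This structure produces infinite reentrance, sensitivity to the initial
condition and, for suitable decoders, the absence of a threshold. The deficit is
created by entropy and vanishes at zero temperature, which explains why the limit
$\beta\to\infty$ is singular.

Our proofs need $K$ large, and we have not estimated how large. They say nothing
about the $(3,4)$ code of~\cite{MS}, and it would be interesting to find the
smallest $K$ with more than one reentrance. The number of undecodable bands in
Theorem~\ref{thm:bands} grows without bound with $K$. We have not shown that
infinitely many undecodable components have positive width at a single $K$.
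Finally, we have taken the block length to infinity before the number of
iterations. How many transitions can be resolved at a given block length is open.

\section*{Appendix A - Growth of the Deficit}

We prove Lemma~\ref{lem:growth}. The first bound in (\ref{rough}) follows from
(\ref{dist}), since $\sup d(v_j)+\ell$ at most doubles at each step.

Write $X\lesssim X'$ for $X\le\ell^{O(1)}X'$. Call a probability
{\em negligible} if it is at most $k^{O(1)}e^{-\ell^2}$. These conventions are
used only for the first $J+1$ steps, so the constants depend only on
$\varepsilon$. In this appendix $o(1)$ refers to $k\to\infty$.

\subsection*{The signs become random}

Put $q_0=kp$ and $\delta_0=\delta$. For $j<J$ define
\[
q_{j+1}=\min(1,kq_j^2),\qquad
\delta_{j+1}=2\delta_j+\ln\max(1,kq_j^2).
\]
Then $kq_j=\min(k,k^{2^j(2-a)})$ and $\delta_j+\ln(kq_j)=2^jD$. In particular
\[
q_J=1,\qquad kq_j\ge k^\varepsilon,\qquad q_j^2\ge p,\qquad
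\ell\le\delta_j\le2^jD .
\]
We claim that for $j\le J$ there is $w_j=O(\ln\ell)$ such that:
\begin{itemize}
\item[(i)] $|\Delta(v_j)|\le\delta_j+w_j$ except with negligible probability;
\item[(ii)] $\Prob(v_j<0)\lesssim q_j$ and $\Prob(v_j<-L-w_j)\lesssim q_j^2$;
\item[(iii)] $\Prob(v_j<0,\ \Delta(v_j)\ge\delta_j-w_j)\gtrsim q_j$ and
$\Prob(v_j>0)\ge2/5$.
\end{itemize}
This holds for $j=0$ with $w_0=1$. Assume it for some $j<J$. We drop the index
$j$ and mark index $j+1$ by a prime. Note that $2\delta+2w\le L/2+2w<L$.

Call $x$ {\em regular} if both its summands satisfy the bound in (i). This fails
with negligible probability. By (\ref{dist}), a regular $x$ has
$\Delta(x)\le d(x)\le2\delta+2w$, and so $x\ne0$. For a regular $x$ with $y=L$
there are three cases.
\begin{enumerate}
\item Both summands are positive. Then $x>L$.
\item The summands are $u_+>0$ and $u_-<0$. Then $x>0$ and
$\Delta(x)=\Delta(u_+)-\Delta(u_-)\ge-2\delta-2w$. Moreover
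$\Delta(x)\le\delta+2w$ unless $u_-<-L-w$.
\item Both summands are negative. Then (\ref{double}) holds.
\end{enumerate}
With (ii) and $p\le q^2$, this gives
\[
\Prob(x<0)\lesssim q^2,\qquad\Prob(\Delta(x)>\delta+2w)\lesssim q^2 .
\]

{\em Proof of (i).} By the Chernoff bound, the number of inputs with
$\Delta(x_i)>\delta+2w$ is $\lesssim\max(1,kq^2)$, except with negligible
probability. If also all inputs are regular, then
\[
S\lesssim ke^{\delta}+\max(1,kq^2)e^{2\delta}\le2e^{\delta'},
\]
because $e^\delta\ge k$. By (\ref{check}), $\Delta(v')\le\delta'+O(\ln\ell)$.
Case 2 has probability $\gtrsim q\ge k^{\varepsilon-1}$. It therefore occurs
among the $k$ inputs except with negligible probability, and then
$\Delta(v')\ge-2\delta-2w\ge-\delta'-2w$.

{\em Proof of (ii).} A negative output needs a negative input, so
$\Prob(v'<0)\le\min(1,k\Prob(x<0))\lesssim q'$. An output below $-L-2w$ needs an
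input below $-L-2w$. For a regular input with $y=L$, this requires two negative
summands, one of them below $-L-w$. For $y=-L$ it requires a negative summand.
Each possibility has probability $\lesssim q^3$. Since $kq\ge1$,
\[
\Prob(v'<-L-2w)\lesssim\min(1,kq^3)\le q'^2 .
\]

{\em Proof of (iii).} We have $\Prob(x>0)\ge(1-p)(2/5)^2\ge1/7$, and $\Prob(x=0)$
is negligible. Suppose that $r\le k$ independent variables are each positive with
probability $\pi_+\ge1/7$ and negative with probability $\pi_-$, where
$1-\pi_+-\pi_-$ is negligible. Their product is positive with probability
\begin{equation}
\tfrac12\big[(\pi_++\pi_-)^r+(\pi_+-\pi_-)^r\big]
\ge\tfrac12\big[1-(5/7)^{\max(r,1)}\big]-o(1).
\label{parity}
\end{equation}
Taking $r=k$ gives $\Prob(v'>0)\ge2/5$.

Call an input {\em marked} if $x<0$ and $\Delta(x)\ge2\delta-2w$. By case 3, its
probability $g$ satisfies $q^2\lesssim g\le6/7$. The number $M$ of marked inputs
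is odd with probability $\frac12(1-(1-2g)^k)$. It follows that
\[
\Prob(M\text{ odd},\ M\ge kg/100)\ge c\min(1,kg)\gtrsim q'.
\]
Indeed, for $kg\le100$ the second condition follows from the first. For $kg>100$
the first has probability at least $1/3$, and by Chebyshev's inequality the
second fails with probability at most $1/25$.

Given which inputs are marked, the others have a positive product with
probability at least $1/8$, by (\ref{parity}). When all this happens, $v'<0$ and
$S\ge Me^{2\delta-2w}\gtrsim e^{\delta'}$. Since $\delta'\le L$, (\ref{check})
gives $\Delta(v')\ge\delta'-O(\ln\ell)$. Choosing $w'\ge2w$ large enough, of
order $\ln\ell$, completes the induction.

The two probability bounds in (\ref{rough}) follow for $j\le J$ from (i) and
(iii).

\subsection*{The deficit doubles}

Say that $v$ has property $G(\delta,\Lambda)$ if
\[
\E e^{2d(v)}\le\Lambda e^{2\delta},\qquad
\Prob\big(v<0,\ |\Delta(v)-\delta|\le\ln\Lambda\big)\ge\frac1\Lambda,\qquad
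\Prob(v>0)\ge\frac13 .
\]
The field $v_J$ has $G(\delta_J,\Lambda)$ with $\Lambda=\ell^{O(1)}$, by (i) and
(iii). For the moment bound, note that $d(v_J)\le\delta_J+O(\ell)$ surely, by the
first bound in (\ref{rough}). The negligible event in (i) thus contributes
$o(e^{2\delta_J})$.

{\em Claim. Suppose that $v$ has $G(\delta,\Lambda)$, where
$3\le\Lambda\le\ell^{O(1)}$, $\delta\ge\ell$ and $2\delta+2\ell\le L$. Then the
next iterate $v'$ has $G(\delta',3)$ and satisfies (\ref{bulk}) at $\delta'$, for
some $\delta'$ with}
\begin{equation}
-\ln(2\Lambda^4)\le\delta'-2\delta-\ell\le\ln\Lambda .
\label{step}
\end{equation}

Put $W=e^{\Delta(x)}$ and $\delta'=\ln(k\,\E W)$. By (\ref{dist}),
$\E W^2\le\E e^{2d(x)}\le\Lambda^2e^{4\delta}$. Now call an input marked if $y=L$
and both summands are negative with deficit within $\ln\Lambda$ of $\delta$. This
has probability $g\ge1/(2\Lambda^2)$. By (\ref{double}), a marked input is
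negative and has $W\ge\Lambda^{-2}e^{2\delta}\ge1$. Hence
\[
\frac{e^{2\delta}}{2\Lambda^4}\le\E W\le\Lambda e^{2\delta},
\]
which is (\ref{step}). In particular $\ell\le\delta'\le L-1$.

The variable $Se^{-\delta'}$ has mean $1$ and variance at most
$4\Lambda^{10}/k=o(1)$. By (\ref{conc}), $|\Delta(v')-\delta'|\le1$ and $v'\ne0$
with probability $1-o(1)$. Also $\Prob(x<0)\ge g$ and $\Prob(x>0)\ge1/10$, so
$\E\sgn v'=(\E\sgn x)^k=o(1)$. This proves (\ref{bulk}), and with it the last two
conditions of $G(\delta',3)$.

It remains to bound the moment. If some input is marked, then $|v'|\le L$, so
$e^{d(v')}=e^{\Delta(v')}\le S$. Otherwise we use
$e^{2d(v')}\le k^2\sum_ie^{2d(x_i)}$, from (\ref{dist}). Thus
\[
\E e^{2d(v')}\le\E S^2+k^3\Lambda^2e^{4\delta}(1-g)^{k-1}
\le\big(2+4k\Lambda^{10}e^{-(k-1)g}\big)e^{2\delta'}\le3e^{2\delta'} .
\]
This proves the claim.

Apply the claim once with $\Lambda=\ell^{O(1)}$, and then repeatedly with
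$\Lambda=3$. Since $\delta_J+\ell=2^JD$, summing the errors in (\ref{step}) gives
$\delta_j+\ell=2^j(D+O(\ln\ell))$, with a constant independent of $j$. As
$D\ge\ell$, for $j<n$ we get
\[
2\delta_j+2\ell\le2^nD(1+o(1))\le L .
\]
So the claim applies at every step up to $n$. The probability bounds in
(\ref{rough}) for $j>J$ follow from (\ref{bulk}). \hfill$\square$

\section*{Appendix B - The Nishimori Line and Zero Temperature}

We prove Proposition~\ref{prop:ends}.

(a) Choose $s$ with $e^{2sL}=(1-p)/p$, so that $Y\le2\sqrt p$. Since $Z_0=1$,
(\ref{sink}) gives $kYZ_1\le4k^2p$. This proves success for $p<1/(4k^2)$.

At zero temperature, $u_t$ is an odd multiple of $L$ for $t\ge1$. Two summands of
the same sign therefore determine the sign of $x$. With $q=\Prob(u<0)$ and
$\nu=\Prob(x<0)$, we get
\[
q^2\le\nu\le1-(1-q)^2,\qquad q'=\tfrac12\big(1-(1-2\nu)^k\big).
\]
For $k\ge8$, the condition $\nu\in[4/k^2,8/9]$ implies $q'\in[2/k,2/3]$. This in
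turn implies the same condition on the next $\nu$. Initially $\nu=p$. Hence
$P_t\ge(2/k)^3$ for all $t\ge1$ when $p\ge4/k^2$.

(b) Let $\beta=1$ and $s=1/2$. Then $Y\le2\sqrt p$ and $Z_1\le2\sqrt{kp}$, so
$kYZ_1\le4k^{3/2}p$. This proves success for $p<k^{-3/2}/4$.

For the converse take $\beta=1$, $p=60k^{-3/2}$ and $M=\ln(8/(kp))$, so that
$2M\le L$. We show by induction that $\Prob(|u_t|\le M)\ge0.9$, which is clear
for $t=0$. Let $W=e^{-x}$ if $y=L$ and $|u^{(1)}|,|u^{(2)}|\le M$, and let $W=0$
otherwise. Then $W\le e^{-|x|}$ and $W\le e^{2M-L}\le128/(k^2p)$.

On the Nishimori line $\Prob(u=-z)=e^{-z}\Prob(u=z)$ for all $z$~\cite{RU08}.
Therefore $\E W=p\,\Prob(|u|\le M)^2\ge0.81p$. The Chernoff bound gives
\[
\Prob\Big(\sum_iW_i<0.4\,kp\Big)\le\exp\big(-0.81\,k^3p^2/1024\big)<0.1 .
\]
Outside this event, (\ref{check}) gives $e^{-|u'|}\ge0.3\,kp\ge e^{-M}$. This
completes the induction.

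By the same symmetry $\Prob(u_t\le0)\ge0.9/(1+e^M)$, so $\inf_tP_t>0$. At
$\beta=1$, $P_t$ is the least error probability of any estimator on the tree of
depth $t$, and it is nondecreasing in $p$~\cite{RU01,RU08}. Failure thus extends
to all larger $p$ and all temperatures.

(c) Now $u_1=\pm L/3$ and $\Prob(u_1<0)\le kp$. Choose $s$ with
$e^{sL/3}=2k^{1/4}$. For $p\le k^{-3/2}/8$ we have $Y\le\frac98k^{-3/4}$ and
$Z_1\le\frac34k^{-1/4}$. Hence $kYZ_1\le27/32<1$. \hfill$\square$

\end{document}
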